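\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\mybluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\operatorname{Id}}

\title{\textsf{The G\"unt\"urk-Thao theorem for polyhedral cones:\\
a proof by telescoping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Bauschke and Tung showed that relaxed projections onto finitely many polyhedral cones in a Hilbert space, applied in any order, have step lengths that are summable to every power $\gamma>0$. They reduced the problem to a theorem of G\"unt\"urk and Thao on subspaces, which is proved by induction on the number of subspaces.

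We give a short direct proof. For $\gamma\leq 2$, we write down a nonnegative function that drops, at each step, by at least the $\gamma$th power of the distance to the set being used. The theorem follows by telescoping. The same argument covers polyhedra with a common point, as well as the theorem of G\"unt\"urk and Thao itself.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 65K05; Secondary 46C05, 90C25.

\noindent\textbf{Keywords:}
error bound, finite-length trajectory, Hilbert space, Lyapunov function, polyhedral cone, random products, relaxed projections.
}

\section{Introduction}

In what follows,
\begin{empheq}[box=\mybluebox]{equation}
\text{$(X,\scal{\cdot}{\cdot})$ is a real Hilbert space, $\lambda\in\left]0,1\right]$,}
\end{empheq}
and
\begin{empheq}[box=\mybluebox]{equation}
\text{$\mathcal{C}=\{C_1,\ldots,C_m\}$ consists of $m\geq1$ nonempty closed convex sets in $X$.}
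\end{empheq}
We write $P_C$ for the metric projector onto $C$ and $d_C$ for the distance to $C$. A set is \emph{polyhedral} if it is a finite intersection of closed halfspaces. We study the sequences that start at some $x^{(0)}\in X$ and obey
\begin{empheq}[box=\mybluebox]{equation}\label{e:iter}
x^{(n+1)}=(1-\mu_n)x^{(n)}+\mu_nP_{C_{j_n}}x^{(n)},
\end{empheq}
where $j_n\in\{1,\ldots,m\}$ and $\mu_n\in[\lambda,2-\lambda]$ are arbitrary.

The main theorem of a recent paper by Bauschke and Tung \cite[Theorem~3.2]{BT} reads as follows:

\begin{fact}[Bauschke and Tung]\label{f:BT}
If $C_1,\ldots,C_m$ are polyhedral cones, then every sequence obeying \eqref{e:iter} satisfies
\begin{equation}\label{e:goal}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma<+\infty
\quad\text{for all $\gamma>0$.}
\end{equation}
\end{fact}

Its model is the theorem of G\"unt\"urk and Thao \cite[Theorem~1.1]{GT}, which gives \eqref{e:goal} for innately regular\footnote{Closed linear subspaces $C_1,\ldots,C_m$ are \emph{innately regular} if $\sum_{i\in I}C_i^\perp$ is closed for every nonempty $I\subseteq\{1,\ldots,m\}$.} subspaces and thereby sharpens, for subspaces, a norm convergence result of Bauschke \cite{B95}. For $\gamma\geq2$, summability is a classical consequence of Fej\'er monotonicity (see \cite{BB}). The difficulty lies in the exponents $\gamma<2$.

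The only earlier proof of Fact~\ref{f:BT} that we know of has two parts. Bauschke and Tung first pass to finite dimensions and replace the cones by the spans of their faces. They then invoke \cite{GT}, where the main work is done. There, one induction controls the growth of angles along a trajectory and yields a contraction estimate for products of relaxed projectors (see also \cite[Section~3]{BT2}). A second induction, on the number of subspaces, gives summability.

\emph{Our aim is to replace all of this by one inequality about a single step of the iteration.}

Specifically, we obtain the following:
\begin{itemize}
\item For $\gamma\in\left]0,2\right]$, an explicit function $V\geq0$ satisfies $V(x)-V(y)\geq d_{C_j}(x)^\gamma$ whenever $y$ is a relaxed projection of $x$ onto $C_j$ (Proposition~\ref{p:descent}). The proof needs no induction, no faces, and no decomposition of the space or of the trajectory.
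\item Telescoping gives Fact~\ref{f:BT}, for all polyhedra with a common point and with a bound that is independent of $(j_n)_\nnn$ and $(\mu_n)_\nnn$ (Theorem~\ref{t:main}).
\item The G\"unt\"urk-Thao theorem, which we do not use, follows as well (Corollary~\ref{c:GT}).
\end{itemize}

Two features of $V$ have precedents. Powers $\kappa^{|I|}$ of a regularity constant appear in \cite[Lemma~3.3]{GT}, where $I$ records the subspaces visited so far. Taking an extremum over a lattice of intersections, weighted so that the extremizer absorbs all nearby sets, is an idea from the constructions of Graf \cite{Graf} and Yafaev \cite{Yafaev} in $N$-body scattering. No result of these papers is needed below.

Section~\ref{s:aux} recalls two classical inequalities, with proofs. Section~\ref{s:main} contains the new argument, and Section~\ref{s:beyond} applies it to nonpolyhedral sets. For background on convexity and projections, see \cite{BC} and \cite{Rocky}.

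\section{Two classical inequalities}\label{s:aux}

The first inequality is the quantitative form of Fej\'er monotonicity (see, e.g., \cite[Lemma~2.4(iv)]{BB}):

\begin{fact}\label{f:fejer}
Let $C\subseteq X$ be closed and convex, and let $\varnothing\neq D\subseteq C$. Let $x\in X$, $\mu\in[\lambda,2-\lambda]$, and $y:=(1-\mu)x+\mu P_Cx$. Then
\begin{equation}
d_D(y)^2\leq d_D(x)^2-\lambda\, d_C(x)^2.
\end{equation}
\end{fact}
\begin{proof}
Put $v:=x-P_Cx$ and let $z\in D$. The projection theorem gives $\scal{x-z}{v}\geq\norm{v}^2$. Since $y=x-\mu v$, we get
$\norm{y-z}^2\leq\norm{x-z}^2-\mu(2-\mu)\norm{v}^2$.
Now use $\mu(2-\mu)\geq\lambda(2-\lambda)\geq\lambda$ and take the infimum over $z$.
\end{proof}

The second is Hoffman's error bound \cite{Hoffman}. It is our only use of polyhedrality, and it plays the role that the \emph{hypothesis} of innate regularity plays in \cite{GT}.

\begin{fact}[Hoffman]\label{f:hoffman}
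Let $A,B\subseteq X$ be polyhedral with $A\cap B\neq\varnothing$. Then there is $\kappa\geq1$ such that $d_{A\cap B}\leq\kappa\max\{d_A,d_B\}$ on $X$.
\end{fact}
\begin{proof}
List the halfspaces defining $A$ and those defining $B$ as $\{z\mid\scal{a_i}{z}\leq\beta_i\}$, with $\norm{a_i}=1$. The list is finite, and norms on a finite-dimensional space are equivalent. Hence there is $\kappa\geq1$ such that $\sum_{i\in J}|\alpha_i|\leq\kappa\norm{\sum_{i\in J}\alpha_ia_i}$ for every linearly independent subfamily $(a_i)_{i\in J}$ and all real $\alpha_i$.

Let $x\in X$, $p:=P_{A\cap B}x$, and $r:=\max\{d_A(x),d_B(x)\}$. Call $i$ \emph{active} if $\scal{a_i}{p}=\beta_i$. Each halfspace contains $A$ or $B$, so $\scal{a_i}{x-p}=\scal{a_i}{x}-\beta_i\leq r$ for active $i$. By the optimality condition for $p$,\footnote{If $\scal{a_i}{u}\leq0$ for all active $i$, then $p+\varepsilon u\in A\cap B$ for small $\varepsilon>0$, and so $\scal{x-p}{u}\leq0$. By Farkas' lemma, applied in the span of $x-p$ and the $a_i$, this implication means that $x-p$ is a nonnegative combination of the active $a_i$. By Carath\'eodory's theorem for cones, linearly independent ones suffice. See \cite[Sections~17 and~22]{Rocky}.} we have $x-p=\sum_{i\in J}\alpha_ia_i$, where $\alpha_i\geq0$, each $i\in J$ is active, and $(a_i)_{i\in J}$ is linearly independent. Therefore
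\[
\norm{x-p}^2=\sum_{i\in J}\alpha_i\scal{a_i}{x-p}\leq r\sum_{i\in J}\alpha_i\leq\kappa r\norm{x-p}.\qedhere
\]
\end{proof}

\section{A Lyapunov function and the main result}\label{s:main}

From here on, we suppose that
\begin{empheq}[box=\mybluebox]{equation}
Z:=C_1\cap\cdots\cap C_m\neq\varnothing.
\end{empheq}
This is automatic in the setting of Fact~\ref{f:BT}, because a nonempty closed cone contains $0$.

The letter $I$ will denote a nonempty subset of $\{1,\ldots,m\}$. Let $d_I$ be the distance to $\bigcap_{i\in I}C_i$, and let $d_j:=d_{C_j}$. For $\kappa\geq1$ and $x\in X$, consider the condition
\begin{equation}\label{e:reg}
(\forall I)(\forall j)\quad d_{I\cup\{j\}}(x)\leq\kappa\max\{d_I(x),d_j(x)\}.
\end{equation}
If the sets are polyhedral, then Fact~\ref{f:hoffman}, applied to the finitely many pairs $(I,j)$, provides one $\kappa$ for which \eqref{e:reg} holds at every $x\in X$.

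\subsection*{The one-step inequality}

Fix $\kappa\geq1$ and $\gamma\in\left]0,2\right]$. Set $\delta:=\lambda\kappa^{-2m}$ and $\omega:=1+2/(\gamma\delta)$, and define
\begin{empheq}[box=\mybluebox]{equation}\label{e:V}
f_I:=\kappa^{-|I|}d_I,\qquad
g_\ell:=\min_{|I|\geq \ell}f_I,\qquad
V:=\sum_{\ell=1}^m\omega^\ell g_\ell^\gamma.
\end{empheq}
Clearly,
\begin{equation}\label{e:order}
0\leq g_1\leq g_2\leq\cdots\leq g_m\leq d_Z.
\end{equation}
The idea is to locate the distance $d_j(x)$ in this ordered list. A step towards $C_j$ does not increase the entries above that distance. It decreases the last entry below it by a definite proportion, and this gain pays for any increase of the earlier entries.

\begin{proposition}[descent]\label{p:descent}
Let $x\in X$ satisfy \eqref{e:reg}, let $j\in\{1,\ldots,m\}$ and $\mu\in[\lambda,2-\lambda]$, and set $y:=(1-\mu)x+\mu P_{C_j}x$. Then
\begin{equation}
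V(x)-V(y)\geq d_j(x)^\gamma.
\end{equation}
\end{proposition}
\begin{proof}
Put $t:=d_j(x)$. We may assume that $t>0$, since otherwise $y=x$. Because $g_1(x)\leq f_{\{j\}}(x)\leq t$, there is a largest $k\in\{1,\ldots,m\}$ with $g_k(x)\leq t$.

Let $\ell\geq k$, and choose $I$ with $|I|\geq\ell$ and $f_I(x)=g_\ell(x)$. \emph{We can arrange that $j\in I$.} Indeed, if $j\notin I$, then $k+1\leq|I\cup\{j\}|\leq m$, so the maximality of $k$ and \eqref{e:reg} give
\begin{equation}
t<g_{k+1}(x)\leq f_{I\cup\{j\}}(x)\leq\max\{f_I(x),t\}.
\end{equation}
The maximum must therefore be $f_I(x)$, and so $I\cup\{j\}$ is a minimizer too.

With $j\in I$, Fact~\ref{f:fejer} applies to $\bigcap_{i\in I}C_i\subseteq C_j$ and yields $f_I(y)^2\leq f_I(x)^2-\delta t^2$. Since $g_\ell(y)\leq f_I(y)$, we have shown that
\begin{equation}\label{e:drop}
(\forall\ell\geq k)\quad g_\ell(y)^2\leq g_\ell(x)^2-\delta t^2.
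\end{equation}
It follows that
\begin{equation}\label{e:cases}
g_\ell(x)^\gamma-g_\ell(y)^\gamma\geq
\begin{cases}
0,&\text{if $\ell>k$;}\\
\tfrac{1}{2}\gamma\delta\, t^\gamma,&\text{if $\ell=k$;}\\
-t^\gamma,&\text{if $\ell<k$.}
\end{cases}
\end{equation}
The first case is immediate from \eqref{e:drop}. The second follows from \eqref{e:drop} and the mean value theorem, because $g_k(x)^2\leq t^2$ and the derivative of $u\mapsto u^{\gamma/2}$ is at least $\frac12\gamma t^{\gamma-2}$ on $\left]0,t^2\right]$. The third holds because $g_\ell(y)\leq g_k(y)\leq g_k(x)\leq t$, by \eqref{e:order} and \eqref{e:drop}.

Multiply \eqref{e:cases} by $\omega^\ell$ and sum over $\ell$. As $\frac12\gamma\delta=1/(\omega-1)$, we obtain
\[
V(x)-V(y)\geq\bigg(\frac{\omega^k}{\omega-1}-\sum_{\ell=1}^{k-1}\omega^\ell\bigg)t^\gamma
=\frac{\omega}{\omega-1}\,t^\gamma\geq t^\gamma.\qedhere
\]
\end{proof}

\subsection*{Polyhedral cones and polyhedra}

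The next theorem contains Fact~\ref{f:BT}.

\begin{theorem}[main result]\label{t:main}
Let $C_1,\ldots,C_m$ be polyhedral cones or, more generally, polyhedral sets with a common point. Then every sequence obeying \eqref{e:iter} satisfies \eqref{e:goal}. Moreover, if $\kappa\geq1$ is chosen so that \eqref{e:reg} holds on $X$, then for every $\gamma\in\left]0,2\right]$,
\begin{equation}\label{e:bound}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma
\leq 2^\gamma m\Big(1+\frac{2\kappa^{2m}}{\gamma\lambda}\Big)^m d_Z(x^{(0)})^\gamma.
\end{equation}
\end{theorem}
\begin{proof}
Such a $\kappa$ exists by Fact~\ref{f:hoffman}. Let $\gamma\in\left]0,2\right]$. By Proposition~\ref{p:descent},
\begin{equation}\label{e:tele}
\norm{x^{(n+1)}-x^{(n)}}^\gamma=\mu_n^\gamma\, d_{j_n}(x^{(n)})^\gamma
\leq2^\gamma\big(V(x^{(n)})-V(x^{(n+1)})\big).
\end{equation}
Summing over $n$ and using $0\leq V\leq m\omega^md_Z^\gamma$, we obtain \eqref{e:bound}. The exponents $\gamma>2$ follow from the case $\gamma=2$, because the step lengths are eventually at most $1$.
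\end{proof}

\section{Extension beyond polyhedral sets}\label{s:beyond}

The proof above uses \eqref{e:reg} only at the iterates, so it applies more widely. As in \cite[Section~5]{BB}, the family $(C_i)_{i\in I}$ is \emph{boundedly linearly regular} if for every bounded $S\subseteq X$ there is $\kappa>0$ such that $d_I\leq\kappa\max_{i\in I}d_i$ on $S$.

\begin{corollary}\label{c:blr}
Suppose that $Z\neq\varnothing$ and that $(C_i)_{i\in I}$ is boundedly linearly regular for every $I$. Then every sequence obeying \eqref{e:iter} satisfies \eqref{e:goal}.
\end{corollary}
\begin{proof}
The sequence is bounded, by Fact~\ref{f:fejer} with $D=\{z\}$ and $z\in Z$. Since $d_i\leq d_I$ for $i\in I$, the hypothesis gives one $\kappa\geq1$ for which \eqref{e:reg} holds at every $x^{(n)}$. Hence \eqref{e:tele} holds for $\gamma\in\left]0,2\right]$, and we conclude as before.
\end{proof}

\begin{corollary}[G\"unt\"urk and Thao]\label{c:GT}
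If $C_1,\ldots,C_m$ are innately regular closed linear subspaces, then every sequence obeying \eqref{e:iter} satisfies \eqref{e:goal}.
\end{corollary}
\begin{proof}
A finite family $(C_i)_{i\in I}$ of closed linear subspaces is boundedly linearly regular if and only if $\sum_{i\in I}C_i^\perp$ is closed \cite[Theorem~5.19]{BB}. Thus Corollary~\ref{c:blr} applies.
\end{proof}

\begin{remark}
The regularity assumption in Corollary~\ref{c:blr} cannot be omitted. Each of \cite[Examples~4.1, 5.5, and~6.5]{BT} exhibits two intersecting closed convex sets and a sequence of alternating projections for which the series in \eqref{e:goal} diverges whenever $0<\gamma<2$.
\end{remark}

\end{document}
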